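# The Three Orders of the Likelihood Ratio in Neural Network Models

Claude

*Autonomous unpublished manuscript*

#### Abstract

This paper determines the orders that the likelihood ratio can have when a redundant neural network with unrestricted weights is added to the true regression function. For every architecture of finite VC dimension, and for Gaussian or binary responses, only three orders occur. With inputs in an interval or a polytope they are $1$, $\log\log n$ and $\log n$. They correspond to a tangent cone that concentrates nowhere, only at the boundary of the input domain, or in its interior. As a consequence, Fukumizu's sufficient condition for divergence is also necessary for binary responses, although it is not necessary for Gaussian ones. The results are applied to perceptrons with an arbitrary continuous activation. Their likelihood ratio is bounded at every width if and only if the activation is a polynomial, that is, if and only if universal approximation fails.

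## 1 Introduction

The subject of this paper is the size of the maximized likelihood ratio in models with redundant hidden units. Such a model is a cone near the true distribution. If the normalized scores form a small class, the likelihood ratio converges to a functional of a Gaussian process ([1], [2], [3]). If the weights are unrestricted, it may diverge, as Hartigan ([4]) found for normal mixtures. Its order then decides how large a penalty is needed in model selection.

Fukumizu ([5]) proved divergence whenever some sequence of unit tangent vectors tends to zero in probability. He verified this condition for tanh networks. With two redundant units he obtained a lower bound of order $\log n$, extending a least squares result of Hagiwara and coauthors (see [6]). An upper bound of order $\log n$ holds under VC assumptions ([7]). For a single step unit the order is $\log\log n$ ([8]), and a transition between these two orders is known for splines with free knots ([9]). These results leave open whether the condition of [5] is necessary, whether other architectures produce other orders, and whether a suitable activation avoids divergence.

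We answer the three questions for Gaussian and binary responses and inputs in a convex body. Theorem 1 shows that there are only three orders, whatever the depth, width and activation, and gives a necessary and sufficient condition for each. Corollary 1 is the converse of the divergence theorem of [5]. Theorem 2 shows that every universal approximator has, at some fixed width, a likelihood ratio of order at least $\log\log n$. The bound is $\log n$ if the activation has polynomial growth.

The proofs use no formula for the network. They use the fact that its family of functions is unchanged by affine maps of the input. An inequality that holds for the family at one place and scale therefore holds at all of them, and such inequalities improve themselves, as in Gehring's lemma ([10]). This creates the gaps between the three orders.

## 2 Conic Models Invariant under Affine Maps

### 2.1 Preliminaries

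Let $\Omega\subset\mathbb R^d$ be a convex body. Let $Q$ be a probability on $\Omega$ whose density is bounded and bounded away from zero. The data $(X_i,Y_i)$, $1\le i\le n$, are i.i.d., $X_i$ has law $Q$, and $Y_i$ has conditional density $r(y\mid\varphi_0(X_i))$. The true function $\varphi_0$ is bounded on $\Omega$, and the noise model is Gaussian or binary:

$$r(y\mid u)=\frac{1}{\sqrt{2\pi}}e^{-(y-u)^2/2}\qquad\text{or}\qquad r(y\mid u)=\frac{e^{uy}}{1+e^u}\quad(y=0,1).$$

For a family $\mathcal W$ of functions on $\mathbb R^d$, the likelihood ratio of the model $\varphi_0+\mathcal W$ is

$$L_n^*=\sup_{w\in\mathcal W}L_n(w),\qquad L_n(w)=\sum_{i=1}^n\log\frac{r(Y_i\mid\varphi_0(X_i)+w(X_i))}{r(Y_i\mid\varphi_0(X_i))}.$$

We write $\xi_i=Y_i-E[Y_i\mid X_i]$, $Qf=\int f\,dQ$, $Q_n$ for the empirical law of the inputs, and $|S|$ for Lebesgue measure. Positive constants $c,C$ may depend on the model but not on $n$. The notation $L_n^*\gtrsim a_n$ means that $\operatorname{Prob}(L_n^*\ge ca_n)\to1$ for some $c$. If also $L_n^*=O_p(a_n)$, we write $L_n^*\asymp a_n$.

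A *cap* is the intersection of $\Omega$ with a closed half-space. Let $\Omega(\varepsilon)$ be the union of the caps of volume at most $\varepsilon$, and put

$$\Lambda_n=\log n\cdot\sup_{\varepsilon\ge1/n}\frac{|\Omega(\varepsilon)|}{\varepsilon}.\tag{1}$$

The volume $|\Omega(\varepsilon)|$ has order $\varepsilon\log^{d-1}(1/\varepsilon)$ for a polytope and $\varepsilon^{2/(d+1)}$ for a ball ([11]). Thus $\log\Lambda_n$ has order $\log\log n$ for intervals and polytopes, and order $\log n$ for balls with $d\ge2$. We use two results of Bárány and Larman ([11]), valid for all $\varepsilon$ below some $\varepsilon_0>0$.

- **(G1)** There are caps $\Gamma_1,\dots,\Gamma_N$ covering $\Omega(\varepsilon)$ and disjoint convex sets $U_j\subset\Gamma_j\cap\Omega(\varepsilon)$ with $c\varepsilon\le|U_j|\le|\Gamma_j|\le C\varepsilon$. In particular, $N$ is comparable to $|\Omega(\varepsilon)|/\varepsilon$.
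- **(G2)** If $x\in\Omega(\varepsilon)\setminus\Omega(\varepsilon/2)$, then $|\Omega\cap(2x-\Omega)|\ge c\varepsilon$.

For a nonconstant affine function $\ell$, convexity implies that the density of $\ell(X_1)$ is bounded, and is bounded below on compact subsets of the interior of $\ell(\Omega)$.

### 2.2 Neural networks as invariant cones

**[Conditions on the function family (W)]**

1. The members of $\mathcal W$ are locally bounded and jointly Borel in $x$ and a Euclidean parameter. If $w\in\mathcal W$ and $\beta\in\mathbb R$, then $\beta w\in\mathcal W$.
2. If $w\in\mathcal W$ and $T:\mathbb R^d\to\mathbb R^d$ is affine, possibly singular, then $w\circ T\in\mathcal W$.
3. $\mathcal W$ is a VC-subgraph class.

We always assume [W1] and [W2]. They hold for a feedforward network of any depth with a fully connected first layer, a linear output, unrestricted weights and locally bounded Borel activations. Condition [W3] holds for activations defined through polynomials, exponentials and finitely many case distinctions ([12]).

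If $\varphi_0$ is constant and the network has an output bias, $\varphi_0+\mathcal W$ is the whole network model. In general it is the model of Theorem 4 in [5], where a redundant part is added to the true function.

### 2.3 Concentration in the tangent cone

The basis $\mathcal C$ of the tangent cone consists of the scores $\xi_1w(X_1)$ of unit variance. The conditional variance of $\xi_1$ is bounded above and below, so we can work instead with

$$\mathcal W^\circ=\{w\in\mathcal W:Qw^2\le1\}.$$

We say that the cone *concentrates on* $S\subset\Omega$ if

- for Gaussian noise, $\mathcal W^\circ$ is not uniformly bounded on $S$;
- for binary noise, $\{w^21_S:w\in\mathcal W^\circ\}$ is not uniformly integrable.

The model has **type I** if the cone does not concentrate on $\Omega$. It has **type III** if the cone concentrates on a compact subset of the interior of $\Omega$. Otherwise it has **type II**.

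### 2.4 Profiles

A *profile* is a function $g(t)=w(a+tb)$ on $\mathbb R$, where $w\in\mathcal W$ and $a,b\in\mathbb R^d$. Profiles are preserved by scalar multiplication and affine changes of $t$. By [W2], $g\circ\ell\in\mathcal W$ for every profile $g$ and affine $\ell:\mathbb R^d\to\mathbb R$.

Write $\|g\|_{p,S}=(|S|^{-1}\int_S|g|^p)^{1/p}$ and $\|g\|_{\infty,S}=\sup_S|g|$. Let $3I$ be the concentric triple of an interval or parallelepiped $I$. For $2<p\le\infty$, consider the following reverse Hölder and doubling conditions. Each is required for all profiles and all intervals, with one constant:

$$[\mathrm{RH}_p]\quad\|g\|_{p,I}\le C\|g\|_{2,3I},\qquad\qquad[\mathrm{DB}]\quad\|g\|_{2,3I}\le C\|g\|_{2,I}.$$

Let [RH] mean $[\mathrm{RH}_\infty]$ for Gaussian noise, and $[\mathrm{RH}_p]$ for some $p>2$ for binary noise.

Let $I^\kappa$ be $I$ lengthened by $\kappa|I|$ at each end. Subdividing $I$ and using Hölder's inequality, we see that $[\mathrm{RH}_p]$ implies, for $E\subset I$,

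$$\|g\|_{p,I}^2\le\frac{C_\kappa}{|I|}\int_{I^\kappa}g^2,\qquad\int_Eg^2\le C_\kappa\Big(\frac{|E|}{|I|}\Big)^{1-2/p}\int_{I^\kappa}g^2.\tag{2}$$

The first lemma says that interior concentration, if it occurs at all, occurs at every large height. Its proof adapts the level-set method of [10].

**Lemma 1.** *Suppose that $[\mathrm{RH}_p]$ fails for every $p>2$, and let $\eta=10^{-3}$. For every sufficiently large $M$ there is a profile $g$ with*

$$\|g\|_{2,[-3,3]}=1,\qquad\int_{-1}^1g^2\,1\{M<|g|\le M^2\}\ge\eta.$$

*Proof.* Suppose there is none for some large $M$. By rescaling, every profile $g$ and interval $J$ with $\lambda=\|g\|_{2,3J}>0$ satisfy

$$\int_Jg^2\,1\{M\lambda<|g|\le M^2\lambda\}\le\eta\lambda^2|J|.\tag{3}$$

Take a profile with $\int_{-3}^3g^2=1$. Put $\omega(x)=(3-|x|)_+$ and $u=\omega|g|$, so that $\int u^2\le9$.

Fix $t\ge2$, and let $x$ be a Lebesgue point of $g^2$ with $u(x)>t$. For $J=(x-s,x+s)$, the quantity $\omega(x)\|g\|_{2,3J}$ tends to $u(x)$ as $s\to0$ and is at most $\sqrt3$ at $s=\omega(x)/6$. Choose an intermediate $s$ at which it equals $t$. On $3J$ we have $1/2\le\omega/\omega(x)\le3/2$. Together with (3), this gives

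$$\int_Ju^2\,1\{2Mt<u\le M^2t/2\}\le\tfrac94\eta t^2|J|,\qquad\int_{3J}u^2\,1\{u>t/4\}>\tfrac18t^2|3J|.$$

By the second inequality and the weak type bound for the maximal function, the union of these intervals $J$ has measure at most $16t^{-2}\int u^21\{u>t/4\}$. Each compact subset of the union has a finite subcover of multiplicity at most two. Hence

$$\int u^2\,1\{2Mt<u\le M^2t/2\}\le72\eta\int u^2\,1\{u>t/4\}.$$

Put $\gamma=1/\log M$ and integrate against $\gamma t^{\gamma-1}dt$ over $t\ge2$. We obtain

$$(2^{-\gamma}e^{-1}-2^\gamma e^{-2})\int_{u\ge M^2}u^{2+\gamma}\le72\eta\,4^\gamma\int u^{2+\gamma}.$$

For large $M$, the set $\{u\ge M^2\}$ therefore carries at most half of $\int u^{2+\gamma}$, which is finite by local boundedness. Its complement carries at most $9e^2$. Thus $\int u^{2+\gamma}\le18e^2$, which proves $[\mathrm{RH}_{2+\gamma}]$, a contradiction. ∎

A sample does not see sets of small measure. The next lemma shows that such sets can be removed from the right side of $[\mathrm{RH}_p]$.

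**Lemma 2.** *Assume $[\mathrm{RH}_p]$. There is $\theta>0$ such that, for every $w\in\mathcal W$, parallelepiped $B$ and Borel set $E$ with $|E|\le\theta^d|3B|$,*

$$\|w\|_{p,B}\le C\|w1_{E^c}\|_{2,3B}.\tag{4}$$

*If [DB] also holds and $B$ is a fixed cube, the left side can be replaced by $\|w\|_{p,\Omega}$.*

*Proof.* For a profile $g$, put $F(x)=\int_{-x}^xg^2$ and $G=\{|g|>1\}\cap[-3,3]$. We claim that $|G|\le12\theta$ implies $F(3/2)<24$, if $\theta$ is small.

Suppose that $F(3/2)\ge24$. Let $S$ consist of the $x\in[3/2,5/2]$ such that $G$ occupies a fraction at most $\sqrt\theta$ of every interval containing $x$ or $-x$. The weak type bound gives $|S|\ge1/2$. For $j\ge-1$, let $x_j$ be the first point where $F=2^jF(3/2)$, or $\infty$ if there is none.

Take $x\in S$, choose $j\ge0$ with $x_j\le x<x_{j+1}$, and put $\delta=x-x_{j-1}$. On one of the intervals $\pm[x_{j-1},x]$, the integral of $g^2$ is at least $F(x)/4$. The part outside $G$ contributes at most $3\le F(x)/8$. By (2) with $\kappa=1/20$,

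$$F(x)/8\le C\theta^{(1-2/p)/2}F(x+\delta/20).$$

For small $\theta$ this forces $F(x+\delta/20)\ge2F(x)$, so that $x_{j+1}\le x+\delta/20\le3$. Thus $x$ lies within $(x_{j+1}-x_{j-1})/20$ to the left of $x_{j+1}$. Summing over $j$ gives $|S|\le6/20$, a contradiction. This proves the claim.

Now let $|E|\le6\theta$ and $\lambda>\theta^{-1/2}\|g1_{E^c}\|_{2,[-3,3]}$. By Chebyshev's inequality the claim applies to $g/\lambda$, and (2) gives $\|g\|_{p,[-1,1]}\le C\lambda$. This is (4) in dimension one.

In higher dimensions, write $B=I\times B'$ in affine coordinates and use induction. The set $E'$ of those $x'$ whose section of $E$ has measure greater than $\theta|3I|$ satisfies $|E'|\le\theta^{d-1}|3B'|$. For each $x_1\in I$, apply the inductive hypothesis to $w(x_1,\cdot)$ and $E'$. Take the $L^p$ norm in $x_1$ and move it inside the $L^2$ norm by Minkowski's inequality. The one-dimensional case for each $x'\notin E'$ then gives (4).

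Finally, [DB] applied in each coordinate gives $\|w\|_{2,3B}\le C\|w\|_{2,B}$. If $\Omega\subset3^kB$, then

$$\|w\|_{p,\Omega}\le C\|w\|_{2,3^{k+1}B}\le C\|w\|_{2,B}\le C\|w\|_{p,B}.\qquad∎$$

When doubling fails, the network can concentrate on any cap. The point selection in the next proof is a variant of Borel's growth lemma.

**Lemma 3.** *Assume $[\mathrm{RH}_p]$ with $p<\infty$, and suppose that [DB] fails. Fix $\alpha>0$. For every cap $\Gamma$ of positive volume and convex $U\subset\Gamma$ with $|U|\ge\alpha|\Gamma|$, there is $w\in\mathcal W$ with*

$$Qw^2\le C,\qquad Q(w^21_U)\ge c,\qquad Q|w|^p\le C|\Gamma|^{1-p/2},\tag{5}$$

*where $c,C$ do not depend on $\Gamma$ or $U$.*

*Proof.* We first find, for each $m\ge3$, a profile with

$$\int_0^1g^2=1,\qquad\int_{-1/2}^m(1+t)^dg^2\le C,\tag{6}$$

where $C$ is independent of $m$.

Let $M$ be a large integer and $\rho=2^{1/(2d)}$. With $F$ as in Lemma 2, some profile has $F(3)>4^MF(1)$. For $j\ge-2M$, let $x_j$ be the first point where $F=2^jF(3)$, or $\infty$ if there is none. Then $1<x_{-2M}<\dots<x_0\le3$. Put

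$$\delta_j=\max_{-2M<i\le j}\rho^{i-j}(x_i-x_{i-1}).$$

Since $\sum_{j\le0}\delta_j\le C$, some $j\in(-M,0]$ has $\delta_j\le C/M$. Increase $j$ as long as $x_{j+1}-x_j\le\delta_j/\rho$. Each step divides $\delta_j$ by $\rho$. The process stops, since otherwise the $x_j$ would converge while $F(x_j)\to\infty$.

At the final index, $\delta=\delta_j\le C/M$ satisfies

$$F(x_j+\delta/2)\le2F(x_j),\qquad x_j-x_{j-1}\le\delta,\qquad x_j-x_{j-i}\le C\rho^i\delta\quad(i\le M).$$

After a reflection we may assume that $[x_{j-1},x_j]$ carries at least $F(x_j)/4$. Replace $g$ by the multiple of $g(x_j-\delta t)$ with $\int_0^1g^2=1$. Take $M$ so large that $m\delta\le1$ and $\rho^M\ge m$. Then the integral of $g^2$ over $[-1/2,m]$ is at most $8$, and its part over $t\ge C\rho^i$ is at most $4\cdot2^{-i}$. As $\rho^d<2$, (6) follows.

Applying (2) to unit intervals gives also $\int_0^{m-2}(1+t)^d|g|^p\le C$. In particular, $\int_{t_0}^1g^2\ge1/2$ for a constant $t_0>0$.

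Write $\Gamma=\Omega\cap\{\ell\le1\}$ with $\ell(\Gamma)=[0,1]$. Let $h$ and $h_U$ be the densities of the images under $\ell$ of Lebesgue measure on $\Omega$ and $U$, divided by $|\Gamma|$. By Brunn's concavity theorem, $h\le d$ on $[0,1]$, $h(t)\le d(1+t)^d$ for all $t\ge0$, and $h_U$ is unimodal. Since $\int h_U\ge\alpha$, we have $h_U\ge\alpha/2$ on an interval $J\subset[a,1]$ of length $a=\alpha/(4d)$. Moreover,

$$\int_{t_0}^{1/a}\int_Jg(bt)^2\,dt\,db\ge|J|\int_{t_0}^1g^2\ge a/2.$$

Choose $b\in[t_0,1/a]$ with $\int_Jg(bt)^2dt\ge a^2/2$. If $m\ge2+a^{-1}\max_\Omega\ell$, the function $w=|\Gamma|^{-1/2}g(b\ell)$ satisfies (5). ∎

**Lemma 4.** *The model has type I if [RH] and [DB] hold, type II if [RH] holds and [DB] fails, and type III if [RH] fails.*

*Proof.* Under [RH], Lemma 2 with $E=\emptyset$ excludes concentration on compact subsets of the interior. With [DB] it excludes concentration on $\Omega$. If [RH] holds and [DB] fails, Lemma 3 for shrinking caps shows that the squares of the members of $\mathcal W^\circ$ are neither uniformly integrable nor uniformly bounded.

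If [RH] fails, choose $\ell$ with $\ell(\Omega)=[-2,2]$. Let $S$ be $\Omega$ shrunk by the factor $3/4$ about an interior zero of $\ell$. Compose $\ell$ with the profiles of Lemma 1 in the binary case, or with profiles violating $[\mathrm{RH}_\infty]$ on $[-1,1]$ in the Gaussian case. These functions show concentration on $S$. ∎

## 3 Maximum Likelihood Estimation in Invariant Conic Models

### 3.1 A quantitative form of Hartigan's argument

As in [4] and [5], lower bounds come from many well separated tangent vectors. Let $\bar w$ denote the truncation of $w$ to $[-T,T]$, where $T=\sqrt n/(\log n)^2$.

**Proposition 1.** *Let $w_1,\dots,w_N\in\mathcal W$ depend on $n$ and be independent of the sample, with $N\to\infty$ and $\log N\le(\log n)^2$. Suppose that, with probability tending to one,*

1. *$Q(\bar w_j-\bar w_k)^2\ge c$ for all $j\ne k$;*
2. *$Q_nw_j^2\le C$ for at least half of the indices $j$.*

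*Then $L_n^*\gtrsim\log N$. For nonrandom functions, condition 2 holds if $\max_jQw_j^2$ is bounded and $\max_jQ(w_j^21\{|w_j|>T\})\to0$.*

*Proof.* By Bernstein's inequality, condition 1 holds for $Q_n$, with $c/2$, outside an additional event of probability at most $N^2e^{-c'n/T^2}\to0$. The last assertion follows from the same inequality for $\bar w_j^2$ and Markov's inequality for $w_j^2-\bar w_j^2$.

Condition on the inputs and the $w_j$, and keep only the indices in condition 2. Put

$$Z=\max_j\Big|n^{-1/2}\sum_i\xi_iw_j(X_i)\Big|.$$

The $\xi_i$ are independent and centered, with $E|\xi_i|\ge c$. By symmetrization and contraction ([13], Lemmas 6.3 and 4.5 and Theorem 4.12), $EZ$ is at least a constant times the same expectation with random signs for $\xi_i$ and $\bar w_j$ for $w_j$.

Sudakov's minoration for random signs ([14]) concerns $N$ vectors with mutual Euclidean distances at least $a$ and coordinates bounded by $b$. It bounds their expected maximum below by $c\min(a\sqrt{\log N},a^2/b)$. Here $b=(\log n)^{-2}$, so $EZ\ge c\sqrt{\log N}$.

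As $Z$ is convex and Lipschitz in $\xi$, the Gaussian or convex Poincaré inequality ([15]) gives $\operatorname{Var}Z\le C$. Finally, both noise models satisfy

$$L_n(\beta w)\ge\beta\sum_i\xi_iw(X_i)-\tfrac12\beta^2nQ_nw^2.$$

Hence $L_n^*\ge cZ^2$, and the result follows. ∎

### 3.2 The three orders

**Theorem 1.** *Under [W1]–[W3], for Gaussian or binary noise,*

$$L_n^*=O_p(1)\ \text{ in type I},\qquad L_n^*\asymp\log\Lambda_n\ \text{ in type II},\qquad L_n^*\asymp\log n\ \text{ in type III}.$$

*The lower bounds hold without [W3].*

**Remark.** The type depends only on the profiles and the noise, and the middle order depends only on the domain. On an interval or a polytope, the orders are $1$, $\log\log n$ and $\log n$. On a ball with $d\ge2$, the last two coincide.

Invariance cannot be dropped. For the cone of multiples of indicators of disjoint sets, the Gaussian likelihood ratio behaves as the logarithm of the number of occupied sets. This can diverge arbitrarily slowly.

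*Proof.* By Lemma 4, the upper bounds are Lemma 5 in the Appendix. We prove the lower bounds.

*Type II.* Here $[\mathrm{RH}_p]$ holds for a finite $p>2$. Suppose that $U_1,\dots,U_N$ are disjoint convex sets, each filling a fixed fraction of a cap, with $|U_j|\ge c(\log n)^5/n$. Let $w_j$ be given by Lemma 3. Then

$$Q(w_j^21\{|w_j|>T\})\le C(T^2|U_j|)^{1-p/2}\to0.$$

With $c,C$ as in (5), each $w_k$ has $Q(w_k^21_{U_j})>c/4$ for at most $4C/c$ indices $j$. We can therefore keep a fixed fraction of the indices so that this never happens for $j\ne k$. For these indices $Q(w_j-w_k)^2\ge c/4$, and Proposition 1 gives $L_n^*\gtrsim\log N$ when $N\to\infty$.

There are two available families. If $\ell(\Omega)=[0,1]$, the slabs $\Omega\cap\{2^{-j-1}<\ell\le2^{-j}\}$ give $N\ge c\log n$. By (G1) and the monotonicity of $|\Omega(\varepsilon)|$, some $\varepsilon\ge(\log n)^5/n$ gives $N\ge c\Lambda_n/(\log n)^6$. The larger family has $\log N\ge c\log\Lambda_n$.

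*Type III, binary noise.* Take $g$ from Lemma 1 with $M=n^{1/8}$, and $\ell$ with $\ell(\Omega)=[-2,2]$. Let $t_1,\dots,t_N$ be independent and uniform on $[-1/2,1/2]$, where $N=\lfloor\sqrt M\rfloor$. Put $w_j=g(\ell+t_j)$ and

$$A=[-1,1]\cap\{M<|g|\le M^2\},\qquad A'=[-3,3]\cap\{|g|>M/2\}.$$

For large $n$,

$$Q(\bar w_j-\bar w_k)^2\ge c\int_Ag(y)^2\,1\{y+t_k-t_j\notin A'\}\,dy.$$

Since $|A'|\le24/M^2$, Markov's inequality shows that the integral is at least $\eta/2$, except with probability $48/M^2$. A union bound gives condition 1 of Proposition 1. Given the inputs, the variables $Q_nw_j^2$ are independent with mean at most $6$, which gives condition 2. Hence $L_n^*\gtrsim\log n$.

*Type III, Gaussian noise.* Since $[\mathrm{RH}_\infty]$ fails, there are profiles with $g_k(0)=1$ and $\int_{-2}^2g_k^2\to0$. Along a subsequence, $g_k\to0$ almost everywhere on $[-2,2]$.

Almost surely, for any $d$ sample points there is an affine $\ell$ that vanishes on them and on no other sample point. For almost every small $a$, the functions $g_k(a\ell)$ converge on the sample to the indicator of these $d$ points. Choose the points with the largest residuals $\xi_{(1)},\dots,\xi_{(d)}$, and optimize the scalar factor. This gives

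$$L_n^*\ge\frac{(\xi_{(1)}+\dots+\xi_{(d)})^2}{2d}=(d+o_p(1))\log n.\qquad∎\tag{7}$$

We can now decide whether the condition of [5] is necessary.

**Corollary 1.** *Assume [W1]–[W3]. For binary noise, $L_n^*=O_p(1)$ if and only if no sequence in $\mathcal C$ tends to zero in probability. For Gaussian noise, $L_n^*=O_p(1)$ if and only if there is no such sequence and $\mathcal W^\circ$ is bounded at some interior point of $\Omega$. In all other cases $L_n^*\gtrsim\log\log n$.*

*Proof.* By Theorem 1, it suffices to show that the stated conditions characterize type I. They clearly hold in type I.

Conversely, suppose that no sequence in $\mathcal C$ tends to zero in probability. Then $(Qw^2)^{1/2}\le CQ|w|$ on $\mathcal W$. Take $w=g\circ\ell$ with $\ell(\Omega)=[0,1]$. The Cauchy–Schwarz inequality gives

$$(Qw^2)^{1/2}\le C\int_{2\delta}^{1-2\delta}|g|+C\sqrt\delta\,(Qw^2)^{1/2}.$$

For a small fixed $\delta$ the last term can be absorbed, so that

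$$\|g\|_{2,[\delta,1-\delta]}\le C\|g\|_{1,[2\delta,1-2\delta]}.$$

Rescaling and iteration give [DB]. We also obtain $\|g\|_{2,I}\le C\|g\|_{1,I}$ on all intervals. By Gehring's lemma ([10]), this implies $\|g\|_{p,I}\le C'\|g\|_{2,I}$, where $p>2$ and $C'$ depend only on $C$. The binary model therefore has type I.

If $\mathcal W^\circ$ is also bounded at an interior point $x_0$, apply this bound to $g(y+a\cdot(x-x_0))$, with $y\in[-1,1]$ and a small fixed $a\ne0$. This gives $[\mathrm{RH}_\infty]$, so the Gaussian model has type I. ∎

The additional Gaussian condition is needed. Let $\sigma(t)=(1+t^2)^{-1/8}$ and $\mathcal W=\{\beta\sigma(a\cdot x+b)\}$. Local integrability of $|t|^{-3/4}$ gives $\|\sigma\|_{3,I}\le C\min_I\sigma$ on all intervals, so $[\mathrm{RH}_3]$ and [DB] hold. But $[\mathrm{RH}_\infty]$ fails, because $\sigma(0)=1$ and $\|\sigma\|_{2,[-t,t]}\to0$. The same network thus has order $1$ for binary noise and order $\log n$ for Gaussian noise.

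## 4 Likelihood Ratio of Perceptrons with an Arbitrary Activation

Let $\sigma:\mathbb R\to\mathbb R$ be continuous, and let $\mathcal N_H$ be the family of functions

$$b_0+\sum_{j=1}^Hb_j\,\sigma(a_j\cdot x+c_j)$$

with unrestricted parameters. Let $\varphi_0\in\mathcal N_K$ and $H>K$. In this section $L_n^*$ is the likelihood ratio of the full model $\mathcal N_H$, with all $H$ units estimated. No VC condition is assumed. The preceding results apply through the inclusions

$$\varphi_0+\mathcal N_{H-K}\subset\mathcal N_H\subset\varphi_0+\mathcal N_{H+K}.\tag{8}$$

**Theorem 2.** *For Gaussian or binary noise, the following hold.*

1. *If $\sigma$ is a polynomial, then $L_n^*=O_p(1)$ for every $H$.*
2. *Suppose that $\sigma$ is not a polynomial and $\|\sigma\|_{2,[-t,t]}=O(t^m)$ as $t\to\infty$, where $m\ge0$. Let $k$ be the least integer greater than $m+3/2$. Then $L_n^*\gtrsim\log n$ whenever $H-K\ge k$. For Gaussian noise,*
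$$L_n^*\ge\Big(d\Big\lfloor\frac{H-K}{k}\Big\rfloor-o_p(1)\Big)\log n.$$
3. *If the growth bound fails for every $m$, then $L_n^*\gtrsim\log\Lambda_n$ whenever $H>K$.*

**Remark.** The union of the $\mathcal N_H$ is dense in $C(\Omega)$ exactly when $\sigma$ is not a polynomial ([16]). Universal approximation is therefore equivalent to divergence of the likelihood ratio at some fixed width. Two redundant units give $\log n$ for every bounded nonconstant activation, and three do so for every nonaffine activation of linear growth.

*Proof.* In case 1 the model lies in the space of polynomials of a fixed degree, which satisfies [W1]–[W3] and has type I. In case 3, [DB] fails for $\mathcal N_1$, since iterating it would give a polynomial growth bound. The type is then II or III. As $\log\Lambda_n=O(\log n)$, Theorem 1 and (8) give the claim.

In case 2, suppose first that [RH] fails for $\mathcal N_k$. Theorem 1 gives $L_n^*\gtrsim\log n$. For Gaussian noise, use the construction in (7) with $\lfloor(H-K)/k\rfloor$ groups of units on disjoint sets of $d$ points. This gives the stated constant.

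Suppose next that [RH] holds for $\mathcal N_k$. Since $\sigma$ is not a polynomial, the finite difference $\psi=\Delta_h^{k-1}\sigma$ is nonzero for some step $h$. It is a profile of $\mathcal N_k$. The function $\Psi(a)=\int_{-a}^a\psi^2$ is nondecreasing, eventually positive and polynomially bounded. Hence $\Psi(3a)\le C\Psi(a)$ along a sequence $a\to\infty$. The profiles

$$g_a(t)=(a/\Psi(a))^{1/2}\psi(at)$$

then satisfy $\int_{-1}^1g_a^2=1$ and $\int_{-3}^3g_a^2\le C$. For a smooth function $\chi$ supported in $(-3,3)$,

$$\int g_a\chi=(a/\Psi(a))^{1/2}\int\sigma(at)\,\Delta_{-h/a}^{k-1}\chi(t)\,dt=O(a^{m+3/2-k})\to0.$$

So $g_a\to0$ weakly, and an infinite subsequence has mutual distances at least $1$ in $L^2[-1,1]$. By (2), it is bounded in $L^p[-2,2]$ for some $p>2$. Compose its first $\lfloor e^{(\log n)^2}\rfloor$ terms with an affine $\ell$ such that $\ell(\Omega)=[-2,2]$. Proposition 1 gives $L_n^*\gtrsim(\log n)^2$, which exceeds both claims. ∎

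Under [W3], Theorem 1 and (8) show that $\log n$ is the exact order in case 2. On a polytope, the values $k=2$ for tanh and $k=3$ for ReLU cannot be lowered. To see this, take $K=0$. Monotone profiles satisfy $[\mathrm{RH}_\infty]$, because $|g|\ge|g(t)|$ on one whole side of $t$. So do continuous broken lines with two kinks, because on a short middle piece they are bounded by their values at the ends of the two unbounded pieces. One tanh unit, or one or two ReLU units, therefore gives type II.

Case 3 is also sharp. For $\sigma(t)=e^t$, the profiles are real exponential sums with a bounded number of terms. Borwein and Erdélyi ([17]) proved that the value of such a sum at the midpoint of an interval is at most a constant times its $L^2$ average there, uniformly in the exponents. Thus $[\mathrm{RH}_\infty]$ holds at every width. On a polytope, (8) gives $L_n^*\asymp\log\log n$ for every $H>K$ and every true network.

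The $\log n$ bound of [5] is for tanh, and allows more general noise and input laws than those used here. Theorem 2 shows that the bound does not depend on any special property of tanh.

## 5 Conclusion

For affine-invariant cones of finite VC dimension, the likelihood ratio has one of three orders, determined by where the tangent cone concentrates. For binary responses this makes the divergence condition of [5] an exact criterion. Among perceptrons with a continuous activation, only polynomial ones keep the likelihood ratio bounded at every width. For all other activations of polynomial growth, a penalty of order $o(\log n)$, such as that of AIC, prefers a network of some fixed width to a true constant model with probability tending to one.

The leading constants are not determined here. For a full network with a nonconstant true function, (8) determines the exact order when the two cones have the same type, and otherwise gives only bounds.

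## References

[1] Dacunha-Castelle, D. and Gassiat, E. (1997) Testing in locally conic models, and application to mixture models. *ESAIM Probability and Statistics*, 1, 285–317.

[2] Liu, X. and Shao, Y. (2003) Asymptotics for likelihood ratio tests under loss of identifiability. *Annals of Statistics*, 31, 807–832.

[3] Rynkiewicz, J. (2013) Asymptotics for regression models under loss of identifiability. arXiv:1309.3912.

[4] Hartigan, J.A. (1985) A failure of likelihood asymptotics for normal mixtures. *Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, II, 807–810.

[5] Fukumizu, K. (2003) Likelihood ratio of unidentifiable models and multilayer neural networks. *Annals of Statistics*, 31, 833–851. Theorem numbers refer to the preprint of February 2001.

[6] Hagiwara, K. (2002) On the problem in model selection of neural network regression in overrealizable scenario. *Neural Computation*, 14, 1979–2002.

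[7] Fukumizu, K. and Hagiwara, K. (2003) A general upper bound of likelihood ratio for regression. Research memorandum, Institute of Statistical Mathematics.

[8] Hayasaka, T., Toda, N., Usui, S. and Hagiwara, K. (1996) On the least square error and prediction square error of function representation with discrete variable basis. *Neural Networks for Signal Processing VI*, 72–81.

[9] Shen, Y., Han, Q. and Han, F. (2022) On a phase transition in general order spline regression. *IEEE Transactions on Information Theory*, 68, 4043–4069.

[10] Gehring, F.W. (1973) The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Mathematica*, 130, 265–277.

[11] Bárány, I. and Larman, D.G. (1988) Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 274–291.

[12] Macintyre, A. and Sontag, E.D. (1993) Finiteness results for sigmoidal "neural" networks. *Proc. 25th ACM Symposium on Theory of Computing*, 325–334.

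[13] Ledoux, M. and Talagrand, M. (1991) *Probability in Banach Spaces*. Springer.

[14] Talagrand, M. (2014) *Upper and Lower Bounds for Stochastic Processes*. Springer.

[15] Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities*. Oxford University Press.

[16] Leshno, M., Lin, V.Ya., Pinkus, A. and Schocken, S. (1993) Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 861–867.

[17] Borwein, P. and Erdélyi, T. (2000) Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Mathematische Annalen*, 316, 39–60.

[18] Van der Vaart, A.W. and Wellner, J.A. (1996) *Weak Convergence and Empirical Processes*. Springer.

[19] Boucheron, S., Bousquet, O. and Lugosi, G. (2005) Theory of classification: a survey of some recent advances. *ESAIM Probability and Statistics*, 9, 323–375.

[20] Langberg, M. and Schulman, L.J. (2010) Universal ε-approximators for integrals. *Proc. 21st ACM–SIAM Symposium on Discrete Algorithms*, 598–607.

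[21] Komlós, J., Pach, J. and Woeginger, G. (1992) Almost tight bounds for ε-nets. *Discrete and Computational Geometry*, 7, 163–173.

## A Lemma used in the proof of Theorem 1

Below, $\|\cdot\|$ is the Euclidean norm of the vector of values on the sample. We use Dudley's entropy bound and two standard facts.

- **(V1)** A VC-subgraph class with envelope $e$ has a $\delta$-net of size at most $(C\|e\|/\delta)^C$ for $\delta\le\|e\|$ ([18], Theorem 2.6.7).
- **(V2)** For a VC class of sets, with probability tending to one, every member $S$ satisfies $nQ(S)\le2nQ_n(S)+C\log n$, and the same with $Q$ and $Q_n$ exchanged ([19], Theorem 5.1).

A fixed transformation $w(x)\mapsto h(x,w(x))$ that is nondecreasing in its second argument does not increase the VC-subgraph dimension. This covers truncation at a level depending on $x$. The use of envelopes for normalized functions resembles the sensitivity method of [20].

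**Lemma 5.** *Assume [W1]–[W3]. Put $\Lambda=e$ if [RH] and [DB] hold, $\Lambda=\Lambda_n$ if [RH] holds and [DB] fails, and $\Lambda=n$ otherwise. Then $L_n^*=O_p(\log\Lambda)$.*

*Proof.* **(a) Reduction to a linear process.** For Gaussian noise put $v=w$. For binary noise let $\pi_w=r(1\mid\varphi_0+w)$, and put

$$v=\frac{\pi_w-\pi_0}{\pi_0(1-\pi_0)}.$$

In the binary case $v(x)$ is increasing in $w(x)$, $|v|$ is comparable to $\min(|w|,1)$, and $|\xi_i|\ge c$. The likelihood ratio of one observation is $1+\xi_iv(X_i)$. Thus in both cases

$$L_n(w)\le\langle\xi,v\rangle-c_0\|v\|^2.\tag{9}$$

Let $Z_s=\sup_{\|v\|\le s}\langle\xi,v\rangle\ge0$. We shall show that, with probability tending to one, the inputs satisfy

$$E[Z_s\mid X_1,\dots,X_n]\le C\big(s\sqrt{\log\Lambda}+\log\Lambda\big)\qquad(s=1,2,4,\dots).\tag{10}$$

This suffices. Let $s_0$ be the first dyadic number above $b\sqrt{\log\Lambda}$, where $b\ge1$. By Markov's inequality, $Z_s\le c_0s^2/4$ for all dyadic $s\ge s_0$, except with conditional probability $C/b$. Then (9) gives $L_n^*\le c_0s_0^2/4$.

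For $\Lambda=n$, (10) follows from (V1) with the constant envelope $s$ and Dudley's bound. From now on assume [RH], with $p=\infty$ for Gaussian noise and $2<p<\infty$ for binary noise.

**(b) Cells.** We construct $R\le C\Lambda$ sets $B\subset\Omega$, called cells, that cover $\Omega$ except for volume at most $\Lambda/n$. Each has a companion $B^*\subset\Omega$ of comparable volume such that

$$\|w\|_{p,B}\le C\|w1_{E^c}\|_{2,B^*}\qquad\text{if }|E|\le\theta^d|B^*|.\tag{11}$$

Under [DB], Lemma 2 allows the single cell $B=\Omega$.

Otherwise, take $\varepsilon=2^j/n\le\varepsilon_0$ with $j\ge1$, and a cap $\Gamma=\Omega\cap\{\ell\le1\}$ from (G1), where $\min_\Omega\ell=0$. The doubled cap $\Omega\cap\{\ell\le2\}$ has volume at most $C\varepsilon$. Choose affine coordinates in which it has unit volume and bounded diameter. For $x\in\Gamma\cap\Omega(\varepsilon)\setminus\Omega(\varepsilon/2)$, the convex set $\Omega\cap(2x-\Omega)$ lies in the doubled cap and is symmetric about $x$. By (G2), it contains a ball of constant radius about $x$ in these coordinates. Hence boundedly many parallelepipeds $B$ with $B^*=3B\subset\Omega$ cover all such $x$.

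There are at most $C\Lambda_n$ caps in total, and boundedly many further cubes cover $\Omega\setminus\Omega(\varepsilon_0/2)$. Only $\Omega(1/n)$ is left uncovered. Lemma 2 gives (11).

Put $n_B=nQ(B)$, and call $B$ *large* if $n_B\ge\Lambda^A$, where $A$ is a sufficiently large constant. In both cases, large cells have $n_B\ge(\log n)^A$ for large $n$. Assign each point $x$ to the first large cell $B$ containing it, and set $\kappa(x)=n_B^{-1/2}$. At unassigned points set $\kappa=1$.

Under [DB], $\|\kappa\|=1$. Otherwise $E\|\kappa\|^2\le R+R\Lambda^A+C\Lambda$. In either case $\|\kappa\|\le\Lambda^C$ with probability tending to one.

**(c) Control on a cell.** We work on the event of (V2) for the sets $B$ and $B\cap\{|w|>1\}$, where $w\in\mathcal W$ and $B$ is a parallelepiped or $\Omega$. Since $\mathcal W$ is a cone, this includes all level sets of $|w|$.

Let $\|v\|\le s$, let $B$ be large, and put $\lambda=s/\sqrt{n_B}$. Take a large constant $C_0$. If the noise is Gaussian or $C_0\lambda\le1$, the set $E=\Omega\cap\{|w|>C_0\lambda\}$ contains at most $Cn_B/C_0^2$ sample points. By (V2), $|E|\le\theta^d|B^*|$, and (11) gives $\|w\|_{p,B}\le C\lambda$. In the remaining case $v$ is bounded, so $|v|\le C\lambda$ everywhere. Hence always

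$$\|v\|_{p,B}\le C\lambda.\tag{12}$$

For Gaussian noise, (12) says that $Cs\kappa$ is an envelope on the sample. Then (V1) and Dudley's bound prove (10). It remains to treat binary noise.

**(d) The truncated part.** Fix $2<p_2<p_1<p$. Set $\tau=n_B^{1/p_1}\kappa$ at points assigned to $B$, and $\tau=1$ elsewhere. Let $u$ be $v$ truncated to $[-s\tau,s\tau]$.

In either case of part (c), (V2) gives, for $1\le t\le n_B^{1/p_1}$,

$$\#\{i:X_i\in B,\ |v(X_i)|>t\lambda\}\le C(n_Bt^{-p}+\log n)\le Cn_Bt^{-p_2}.$$

The last step uses $\log n\le n_B^{1-p_2/p_1}$. At unassigned sample points $|v|\le s$. Summing over dyadic levels and cells, we obtain

$$\sum_iu(X_i)^2\,1\{|u(X_i)|>ts\kappa(X_i)\}\le CRs^2t^{2-p_2}\qquad(t\ge1).$$

For $0<\delta<1$ choose $t=(CR/\delta^2)^{1/(p_2-2)}$. Then $u$ is within $\delta s$ of the truncation of $v$ at level $s\min(\tau,t\kappa)$. By (V1), the vectors $u$ have a $2\delta s$-net of size at most $(C\Lambda/\delta)^C$. Dudley's bound gives

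$$E\Big[\sup_{\|v\|\le s}\langle\xi,u\rangle\Bigm|X_1,\dots,X_n\Big]\le Cs\sqrt{\log\Lambda}.\tag{13}$$

**(e) The remainder.** The residuals and the coordinates of $v-u$ are bounded. It is enough to show that $S_v=\{|v|>s\tau\}$ contains at most $C\log\Lambda$ sample points, uniformly over $\|v\|\le s$. It contains no unassigned sample point.

Group the large cells according to $m\le n_B<m^2$, where $m=\Lambda^A,\Lambda^{2A},\Lambda^{4A},\dots$. There are at most $C\log\Lambda$ nonempty groups, and each has $m\ge(\log n)^A$ for large $n$. Let $G$ be the set of points assigned to one group. With $\gamma=(p/p_1-1)/2$ and $A$ large, (12) gives

$$nQ(G)\le m^3,\qquad nQ(S_v\cap G)\le CRm^{1-p/p_1}\le m^{-\gamma}.$$

For fixed $s$ and $G$, the sets $S_v\cap G$ of probability at most $m^{-\gamma}/n$ form a nonrandom class. Its VC dimension is at most a constant $V$. We bound the probability that one of them contains at least $k$ sample points by using an auxiliary sample, as in [21].

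Extend the sample to $N=\lfloor nm^\gamma/2\rfloor$ points. A given set of the class misses all the new points with probability at least $1/2$. If $N_G$ of the $N$ points lie in $G$, the class has at most $(N_G+1)^V$ traces on them. By exchangeability, a trace of size at least $k$ lies among the first $n$ points with probability at most $(n/N)^k$. The probability in question is therefore at most

$$2\,E(N_G+1)^V\,(n/N)^k\le Cm^{(3+\gamma)V}(3m^{-\gamma})^k\le C/m$$

for a sufficiently large constant $k$.

Since $\|v\|\le C\sqrt n$, only $O(\log n)$ dyadic values of $s$ matter. A union bound over these values and the groups shows that, with probability tending to one, each group contributes fewer than $k$ points to every $S_v$ with $\|v\|\le s$. Thus $\langle\xi,v-u\rangle\le C\log\Lambda$. Together with (13), this proves (10). ∎
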